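\documentclass{llncs}

\usepackage{amsmath,amssymb,amsfonts}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\aout}{\mathtt{Out}}
\newcommand{\ft}{\preceq}

\title{Timed Comparison of Unambiguous Continuous-Time Markov Chains\\ with Algebraic Rates Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
A state of a timed stochastic process is faster than another if it is at least as likely to emit any given word within any given time.
We prove that this relation is undecidable for unambiguous continuous-time Markov chains with real algebraic rates.
This holds even if the two states start two copies of the same graph, the outputs are fair coin tosses, and all rates come from one fixed finite set.
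The proof encodes Diophantine equations in a high-order term of a saddlepoint expansion.

We also show that the difficulty is confined to one speed.
For trace-equivalent states of an unambiguous chain we compute an algebraic number $c_0$ such that accelerating the first state by a factor below $c_0$ never makes it faster, while for a factor above $c_0$ only words up to a computable length matter.
Hence the optimal factor can be approximated to any precision, and for rational rates the faster-than problem is decidable whenever $c_0\neq1$.
The case of rational rates with $c_0=1$ remains open.
\end{abstract}

\section{Introduction}

When two systems have the same functional behaviour, it is natural to ask whether one of them is faster.
Moller and Tofts~\cite{MT91} formalised this question in process algebra, and Baier et al.~\cite{BKHW05} studied simulation relations that compare continuous-time Markov chains step by step.
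Pedersen, Fijalkow, Bacci, Larsen and Mardare~\cite{PFBLM18} proposed an end-to-end comparison for semi-Markov processes: $s$ is \emph{faster than} $s'$ if, for every word and every deadline, $s$ is at least as likely as $s'$ to emit the word by the deadline.

They proved this relation undecidable by a reduction from probabilistic automata.
Time plays no part in that reduction, whose strength comes from adding up the many runs that carry one word.
The question of whether \emph{speed} can be compared algorithmically is therefore posed by \emph{unambiguous} processes, where a word has at most one run and the untimed comparison is easy.
For these, a $\mathbf{coNP}$ algorithm is stated in~\cite[Theorem~7]{PFBLM18}.
It rests on the claim that a faster process must be faster on every loop~\cite[Lemma~5]{PFBLM18}.
The proof of that claim identifies a sum of $n$ independent copies of a variable $X$ with $nX$, and the claim is false (Remark~\ref{rem:loop}).

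The phenomenon behind this is known.
Aubrun and Nechita~\cite{AN09} showed that incomparable distributions can become comparable after repeated convolution, and that, up to closure, this is governed by inequalities between their Laplace transforms.
Fritz~\cite{Fritz20} and Mu et al.~\cite{MPST24} developed this theory further.
For sums of exponential variables there are also criteria in terms of means and majorisation of the rates~\cite{BP99,Yu09}.
These results suggest that a corrected algorithm might exist, at least for exponential residence times.
Such distributions have one parameter and no atoms, and their convolutions are log-concave, so they seem to leave no room for encoding a computation.

In this paper we show that no such algorithm exists when the rates are real algebraic numbers (Theorem~\ref{thm:main}).
In our instances both states emit fair coin tosses along copies of one deterministic graph, and only the rates differ.
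We work in the boundary case where the Laplace transforms of the loops are tangent.
The two distribution functions of a long word then nearly touch, and we arrange that they cross exactly when one product in a number field takes a prescribed value.
Together with linear constraints, this one product expresses a whole system of quadratic Diophantine equations.

Finally, we show that away from this boundary the transforms do yield an algorithm.
Two trace-equivalent states have a computable \emph{critical speed}: below it the comparison fails, and above it only finitely many words matter (Theorem~\ref{thm:critical}).
This allows us to approximate the least acceleration that makes one state faster than the other and, for rational rates, to decide the comparison at every rational speed other than the critical one.

\section{Definitions}

\begin{definition}[Chain]
A \emph{(labelled continuous-time Markov) chain} consists of finite sets $S$ of states and $\aout$ of labels and, for each state $s$, a probability distribution $\Delta(s)$ on $S\times\aout$ and a rate $\lambda(s)>0$.
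It is \emph{unambiguous} if for each $s$ and each label $a$ at most one $s'$ has $\Delta(s)(s',a)>0$.
\end{definition}

The chain stays in $s$ for an exponential time of rate $\lambda(s)$, and then draws a successor and an output from $\Delta(s)$.
All our chains are unambiguous.
For a finite list $A$ of rates, let $T_A$ be a sum of independent exponential variables with these rates, and put
\[
F_A(t)=\P(T_A\le t),\qquad L_A(\sigma)=\E\, e^{-\sigma T_A}=\prod_{\lambda\in A}\frac{\lambda}{\lambda+\sigma}\enspace.
\]
If the word $w$ labels a run $s=s_0,\dots,s_{|w|}$, we write $\pi(s,w)$ for the product of its transition probabilities.
The probability of emitting $w$ within time $t$ is
\[
\P(s,w,t)=\pi(s,w)\,F_A(t),\qquad A=(\lambda(s_0),\dots,\lambda(s_{|w|-1}))\enspace.
\]
If there is no such run, both quantities are $0$.

\subsection*{Timed Comparisons}

\begin{definition}[Faster-than relation~\cite{PFBLM18}]
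We write $s\ft s'$ if $\P(s,w,t)\ge\P(s',w,t)$ for all words $w$ and all $t\ge0$.
\end{definition}

A \emph{block} is a finite sequence of pairs of rates, or equivalently a pair $U=(A,B)$ of lists of equal length.
It is \emph{good} if $F_A\ge F_B$ everywhere.
Goodness does not depend on the order of either list, and a concatenation of good blocks is good.
The \emph{gap} of $U$ is
\[
D_U(\sigma)=\log L_A(\sigma)-\log L_B(\sigma)\enspace.
\]
It is additive under concatenation, and bounded on $[0,\infty)$ because $|A|=|B|$.

For $\sigma>0$, let $f_{A,\sigma}$ be the density of a sum of independent exponential variables with rates $\sigma$ and $\lambda+\sigma$, for $\lambda\in A$.
Comparing Laplace transforms gives
\begin{equation}\label{eq:tilt}
F_A(t)=\sigma^{-1}e^{\sigma t}L_A(\sigma)\,f_{A,\sigma}(t)\enspace.
\end{equation}
Sums of independent exponential variables have log-concave densities.
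By~\cite[Lemma~5.5]{LV07}, a log-concave density $f$ with mean $\mu$ and variance $V$ satisfies
\begin{equation}\label{eq:logconcave}
f(\mu)\ge\frac1{8\sqrt V},\qquad \sup f\le\frac1{\sqrt V}\enspace.
\end{equation}

\subsection*{Algorithmic Considerations}

Input chains have rational transition probabilities and real algebraic rates, each rate being given by a polynomial and an isolating interval.
We use the following classical facts.
\begin{itemize}
\item The ordered field of reals has effective quantifier elimination, and a first-order formula with algebraic parameters that has a real solution has a real algebraic one~\cite{Tarski51}.
\item A \emph{linear set} consists of a base vector in $\N^k$ plus all $\N$-combinations of finitely many periods in $\N^k$. Presburger-definable sets and Parikh images of regular languages are effectively finite unions of linear sets~\cite{GS66,Parikh66}.
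\item Every recursively enumerable set is Diophantine~\cite{Mat93}. By naming intermediate products, we obtain a fixed finite system $\mathcal S$ of equations $\sum_{i,j}c_{ij}v_iv_j=0$, with integer coefficients and unknowns $v_0,\dots,v_{m-1}$, such that the following problem is $\Sigma^0_1$-complete: given $v\in\N$, does $\mathcal S$ have a solution in $\N^m$ with $v_0=1$ and $v_1=v$?
\end{itemize}

\section{Hardness Results}\label{sec:hardness}

\begin{theorem}\label{thm:main}
There is a finite set $\Lambda$ of positive real algebraic numbers such that the faster-than problem is undecidable, and in fact $\Pi^0_1$-complete, for unambiguous chains with rates in $\Lambda$.
This holds even if there are two labels, every transition has probability $\frac12$, and $s,s'$ are corresponding states in two copies of one labelled graph.
\end{theorem}

We first rewrite $\mathcal S$ as a single multiplication.
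Let $d=2m^2$ and $\alpha=2^{1/d}$.
The field $\Q(\alpha)$ has degree $d$, and $1,\alpha,\dots,\alpha^{m^2-1}$ is a basis for it over $\Q(\sqrt2)$.
We write $\bar\xi$ for the conjugate of $\xi\in\Q(\sqrt2)$.

Let $k=2m+m^2$, and name the coordinates of $n\in\N^k$ as $a_i,b_i,y_{ij}$ for $0\le i,j<m$, with $a_0$ first.
Let $|n|$ be their sum.
Given a power $\nu_0$ of $3+2\sqrt2$, put
\[
\xi_0=\nu_0+a_0+b_0\sqrt2+\sum_{i,j}y_{ij},\qquad \xi_i=a_i+b_i\sqrt2\quad(0<i<m),
\]
\[
\nu=\sum_i\xi_i\alpha^i,\qquad \kappa=\sum_j\bar\xi_j\alpha^{mj},\qquad \ell=\sum_{i,j}y_{ij}\alpha^{i+mj}\enspace.
\]
These are affine functions of $n$ with coefficients in $\Z[\alpha]$.
We write $\nu=\nu_0+\sum_{i=1}^k n_i\nu_i$, and similarly for $\kappa$ and $\ell$.
For $i\ge1$ the coefficients do not depend on $\nu_0$, and $\nu_i\ge1$.
The other constant terms are $\kappa_0=\bar\nu_0\in(0,1]$ and $\ell_0=0$.

Let $Z_v\subseteq\N^k$ be defined by $y_{00}=1$, $y_{10}=v$, and the linear equations obtained from $\mathcal S$ by replacing each $v_iv_j$ with $y_{ij}$.

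\begin{lemma}\label{lem:arith}
For any $\nu_0$ as above and any $K\in\N$, the system $\mathcal S$ has a solution in $\N^m$ with $v_0=1$ and $v_1=v$ if and only if some $n\in Z_v$ with $a_0\ge K$ satisfies $\kappa\nu=\ell$.
\end{lemma}

\begin{proof}
Comparing coordinates over $\Q(\sqrt2)$, the equation $\kappa\nu=\ell$ says that $\xi_i\bar\xi_j=y_{ij}$ for all $i,j$.
If this holds and $y_{00}=1$, then
$y_{i0}y_{j0}=y_{i0}\bar y_{j0}=\xi_i\bar\xi_0\bar\xi_j\xi_0=y_{ij}$, so $v_i=y_{i0}$ is a solution.

Conversely, given a solution, take $y_{ij}=v_iv_j$ and $\xi_i=uv_i$, where $u$ is a power of $3+2\sqrt2$.
Then $u\bar u=1$, so $\xi_i\bar\xi_j=y_{ij}$.
For large $u$ the resulting coordinates satisfy $a_0\ge K$ and $b_0\ge0$.
\qed
\end{proof}

The main work is to construct blocks that test this equation.
For blocks $E_1,\dots,E_k$ we abbreviate $E_1^{n_1}\cdots E_k^{n_k}$ to $E^n$.

\begin{proposition}\label{prop:gadget}
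There are a power $\nu_0$ of $3+2\sqrt2$, an integer $n_*$, and non-empty blocks $O,E_1,\dots,E_k,C$ with algebraic rates such that:
\begin{enumerate}
\item[(a)] every prefix of every block $OE_{i_1}\cdots E_{i_l}$ is good;
\item[(b)] if $|n|\ge n_*$, then $OE^nC'$ is good for every proper prefix $C'$ of $C$;
\item[(c)] if $|n|\ge n_*$, then $OE^nC$ is good if and only if $\kappa\nu\ne\ell$.
\end{enumerate}
\end{proposition}

We deduce the theorem first, and then prove the proposition.

\begin{proof}[of Theorem~\ref{thm:main}]
By continuity, a failure of $s\ft s'$ is witnessed by a word and a rational time, and such a witness can be verified numerically.
So the problem is in $\Pi^0_1$.

The objects of Proposition~\ref{prop:gadget} do not depend on $v$, so they are constants of the reduction.
Let $\Lambda$ consist of their rates and $1$.
Given $v$, write $Z_v$ as a finite union of linear sets with non-zero periods.
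If $Z_v$ is empty, output a trivial positive instance.
Otherwise build a graph whose nodes carry blocks, as follows.

The root carries $O$.
It is followed by a binary tree of $E_1$-nodes with one leaf for each linear set.
From each leaf runs a path consisting of nodes that spell $E^{\mathbf b}$, where $\mathbf b$ is the base, then some $E_1$-nodes called \emph{spacers}, then a $C$-node, and finally a node that carries the pair $(1,1)$ and has a self-loop.
We use at least one spacer per period, and choose their numbers so that every branch has the same total number $K\ge n_*$ of tree nodes and spacers.
For each period $\mathbf p$ we add a path spelling $E^{\mathbf p}$, entered from a spacer of its own.
Its last node has edges to its first node and to the node following that spacer on the main path.

Every node has one or two successors.
Up to reordering, the paths from the root to a $C$-node spell exactly the blocks $OE^nC$ with $n\in Z_v$ and $a_0\ge K$, since $a_0$ is unconstrained in $Z_v$.

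Now expand each node into a path with one vertex per pair of rates.
Label the edges leaving each vertex with the two letters, using both letters on the same edge if there is only one, and give each letter probability $\frac12$.
Take two copies of this graph, one with the first rate of each pair and one with the second, and let $s,s'$ be their initial vertices.
Then $s\ft s'$ if and only if every block read along a path from the initial vertex is good.
By Proposition~\ref{prop:gadget} and Lemma~\ref{lem:arith}, this holds exactly when $\mathcal S$ has no solution with $v_0=1$ and $v_1=v$.
\qed
\end{proof}

\subsection*{Blocks with Prescribed Expansions}

We shall make the two densities $f_{A,1}$ and $f_{B,1}$ imitate, to high order, reciprocal inverse Gaussian densities with the same centre and different variances.
This choice is suggested by two known properties of inverse Gaussian laws: their saddlepoint approximation is exact~\cite{Daniels80}, and they are limits of convolutions of gamma laws~\cite{Bondesson92}.
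We prove what we need directly.
In the rest of this section, $c$ stands for positive constants that may change from line to line.

Fix
\[
p=8d+9,\qquad R=p+4d,\qquad J=2R+3\enspace.
\]
Let $G$ be a standard normal variable, and let $G^*=q_1G^p+q_2G^{p+2}$ be the orthogonal projection of $G$ onto the span of $G^p$ and $G^{p+2}$ in $L^2$.
The coefficients $q_1,q_2$ are rational.
They are also non-zero: as $\E G^{2j+2}=(2j+1)\E G^{2j}$, the normal equations would give $p+2=2p+1$ if $q_2=0$, and $p+2=2p+3$ if $q_1=0$.
Put
\[
r=\E(G-G^*)^2\in(0,1)\cap\Q,\qquad \beta=\tfrac14,\qquad \beta'=r\beta\enspace.
\]
For $b\in\{\beta,\beta'\}$ and a list $A$, define
\[
\omega_b(z)=\frac{\sqrt{1+2bz}-1}{b},\qquad
\psi_A(z)=\sum_{\lambda\in A}\log\Big(1+\frac z{1+\lambda}\Big)\enspace.
\]
Thus $\omega_b(z)=z-bz^2/2+\cdots$ and $L_A(1+z)=L_A(1)e^{-\psi_A(z)}$.
We write $\equiv$ for equality of Taylor series modulo $z^{J+1}$.

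\begin{definition}[Tangent block]
A non-empty block $U=(A,B)$ is \emph{tangent} if $\E T_B\ge4|B|$, $D_U(1)=0$, and for some $c>0$
\[
D_U(\sigma)\ge c\min\{\sigma,(\sigma-1)^2,1\}\qquad\text{for all }\sigma>0\enspace.
\]
\end{definition}

\begin{lemma}\label{lem:realise}
For each $M>0$ the following holds for all sufficiently large real algebraic $N$.
Let $\Phi,\Phi'$ be power series without constant term whose coefficients up to order $J$ are real algebraic and at most $M$ in absolute value.
Let $\gamma\in[-M,M]$ with $e^\gamma$ algebraic.
Then there is a block $U=(A,B)$ with algebraic rates, those of $A$ being at least $1$, such that
\[
\psi_A\equiv N\omega_\beta+\Phi,\qquad \psi_B\equiv N\omega_{\beta'}+\Phi',\qquad D_U(1)=\gamma\enspace.
\]
If $\gamma=0$ and $\Phi,\Phi'$ have no linear term, then $U$ can be chosen tangent.
\end{lemma}

\begin{proof}
For a fixed length, all the requirements are first-order conditions on the rates with algebraic parameters.
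For tangency, write the inequality in the equivalent form $L_A\ge(1+c\min\{\cdots\})L_B$ for some $c>0$.
It therefore suffices to find real rates.
All estimates below are as $N\to\infty$, uniformly in $\Phi,\Phi',\gamma$.

\emph{Matching a series.}
Let $\zeta_j=1+\cos\frac{(2j-1)\pi}{2J}$ for $1\le j\le J$.
These are distinct points of $(0,2)$.
For $i<2J$, Gauss--Chebyshev quadrature gives $\frac1J\sum_j\zeta_j^i=2^{-i}\binom{2i}{i}$.
Hence $\frac1J\sum_j(1+b\zeta_jz)^{-1}\equiv(1+2bz)^{-1/2}$, and integration yields
\[
\tilde\omega_b(z):=\sum_j\frac{\log(1+b\zeta_jz)}{Jb\zeta_j}\equiv\omega_b(z)\enspace.
\]
Let $k_j=\lfloor N/(Jb\zeta_j)\rfloor$, and let $\Psi$ be a real series without constant term whose first $J$ coefficients are $O(1)$.
The congruence $\sum_jk_j\log(1+x_jz)\equiv N\omega_b+\Psi$ is a system of the form
\[
\sum_j\frac{k_j}{N}\,x_j^i=\sum_j\frac{(b\zeta_j)^i}{Jb\zeta_j}+O(1/N)\qquad(1\le i\le J)\enspace.
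\]
In the limit $N\to\infty$ it has the solution $x_j=b\zeta_j$, where the Jacobian is an invertible Vandermonde matrix up to scaling of rows and columns.
By the implicit function theorem there is a solution $x_j=b\zeta_j+O(1/N)\in(0,\frac12)$, depending continuously on $\Psi$.
We call the list with $k_j$ copies of each rate $1/x_j-1>1$ the \emph{$(b,\Psi)$-core}.
Its length $l_b=\Theta(N)$ does not depend on $\Psi$, and $l_\beta/l_{\beta'}\to r<1$.

\emph{Matching the gap.}
Let $l=l_{\beta'}+1$ and $0<\varepsilon\le1$.
Let $A$ consist of $l-l_\beta$ copies of the rate $N$ and the $(\beta,\Psi)$-core, and let $B$ consist of the rate $\varepsilon$ and the $(\beta',\Psi')$-core, where
\[
\Psi=\Phi-(l-l_\beta)\log\Big(1+\frac z{1+N}\Big),\qquad
\Psi'=\Phi'-\log\Big(1+\frac z{1+\varepsilon}\Big)\enspace.
\]
The coefficients of these series up to order $J$ are bounded uniformly in $N$ and $\varepsilon$.
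So $U=(A,B)$ is a block satisfying both congruences.

Put $g=\tilde\omega_{\beta'}-\tilde\omega_\beta$.
For $z\ge-1$ with $z\neq0$, the function $x\mapsto\log(1+xz)/x$ is strictly decreasing on $(0,1)$, so $g(z)>0$.
Moreover $g''(0)=\beta-\beta'>0$.
Since $\log L_A(1)=\psi_A(-1)$, we have
\[
D_U(1)=\log(1+1/\varepsilon)-Ng(-1)+O(1)\enspace.
\]
The left side is continuous in $\varepsilon$, so we can choose $\varepsilon$ with $D_U(1)=\gamma$.
Then $\log(1/\varepsilon)=Ng(-1)+O(1)$, and in particular $\E T_B\ge1/\varepsilon\ge4l$.

\emph{Tangency.}
Suppose that $\gamma=0$ and that $\Phi,\Phi'$ have no linear term.
Then $D_U(1+z)=\psi_B(z)-\psi_A(z)$, and this function and its derivative vanish at $z=0$.
We treat three ranges.

Fix $\sigma_0\in(0,1)$, independent of $N$, with $l\sigma_0\le Ng(-1)/2$.
We have $D_U(\sigma)\ge\log(1+\sigma/\varepsilon)-l\sigma$.
The right side is concave, zero at $0$ and positive at $\sigma_0$, so $D_U(\sigma)\ge c\sigma$ on $(0,\sigma_0]$.

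Next, let $x\in(0,1)$ be a lower bound, independent of $N$, for the numbers $1/(1+\lambda)$ with $\lambda\in B$.
If $z\ge z_0>0$ and $N\ge\max\{z_0,1/x\}$, then
\begin{align*}
D_U(1+z)&\ge l_\beta\log\frac{1+xz}{1+z}+(l-l_\beta)\log\frac{1+xz}{1+z/(1+N)}\\
&\ge l_\beta\log x+(l-l_\beta)\log\frac{1+xz_0}{2}\enspace.
\end{align*}
As $l_\beta/l\to r<1$, this is at least $1$ for a suitable $z_0$ independent of $N$.

Finally, on $[\sigma_0-1,z_0]$ the function $D_U(1+z)/N$ converges to $g$ uniformly, together with its first two derivatives.
Its double zero at $0$ and the properties of $g$ give $D_U(1+z)\ge cz^2$ on this interval.
\qed
\end{proof}

We can now define $E_1,\dots,E_k$.
Let $W(z)=\sqrt{\beta'}\,\omega_{\beta'}(z)$ and, for a positive integer $h$, let
\[
Q_i(X)=\frac{\kappa_i}{h}\,q_1X^p-\ell_i\,q_2X^{p+2}\qquad(0\le i\le k)\enspace.
\]
The coefficients are bounded independently of $h$ and $\nu_0$.
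Fix $h$ so large that, for each $i\ge1$, Lemma~\ref{lem:realise} applies with
\[
N=h\nu_i,\qquad \Phi=0,\qquad \Phi'=-Q_i(W(z)),\qquad \gamma=0\enspace,
\]
and let $E_i$ be a resulting tangent block.

\subsection*{Locating the Crossings}

Tangency confines any violation of $F_A\ge F_B$ to a short window of time.

\begin{lemma}\label{lem:window}
Fix a real number $N_0$ and a block $U$ whose first list has rates at least $1$.
For $n\in\N^k$ let
\[
(A,B)=UE^n,\qquad N=N_0+h\sum_{i\ge1}n_i\nu_i,\qquad \tau=\frac{t-N}{\sqrt{\beta'N}}\enspace.
\]
There is $M$ such that, for large $|n|$, the inequality $F_A(t)<F_B(t)$ implies $|\tau|\le M$.
Moreover, as $|n|\to\infty$, uniformly for bounded $\tau$,
\begin{equation}\label{eq:ratio}
\frac{F_A(t)}{F_B(t)}=\sqrt r\,\exp\Big(D_U(1)+\frac{1-r}2\,\tau^2\Big)+o(1)\enspace.
\end{equation}
In particular, if $D_U(1)>-\frac12\log r$, then $UE^n$ is good for all but finitely many $n$.
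\end{lemma}

\begin{proof}
The quantities $N$, $|n|$ and $|A|$ are within constant factors of each other, and all rates lie in a fixed finite set.
Suppose that $F_A(t)<F_B(t)$, and choose $\sigma>0$ such that $f_{A,\sigma}$ has mean $t$, that is,
\begin{equation}\label{eq:saddle}
t=\frac1\sigma+\sum_{\lambda\in A}\frac1{\lambda+\sigma}\enspace.
\end{equation}
The variances of $f_{A,\sigma}$ and $f_{B,\sigma}$ are within a constant factor of each other, uniformly in $\sigma$ and $n$.
By \eqref{eq:tilt}, \eqref{eq:logconcave} and tangency,
\[
1>\frac{F_A(t)}{F_B(t)}\ge c\,e^{D_{UE^n}(\sigma)}\ge c\exp\big(cN\min\{\sigma,(\sigma-1)^2,1\}\big)\enspace.
\]
So either $\sigma=O(1/N)$ or $\sigma=1+O(N^{-1/2})$.

In the first case, \eqref{eq:saddle} gives $t\ge1/\sigma+\E T_A-\sigma|A|\ge\E T_A+cN$.
Both $T_A$ and $T_B$ have variance $O(N)$, so $F_A(t)\ge\frac12$ by Chebyshev's inequality.
If $t\le3|A|$, then likewise $F_B(t)\le\frac12$, because $\E T_B\ge4|A|-O(1)$.
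If $t>3|A|$, we use that the rates of $A$ are at least $1$ and that some rate of $B$ is at most $\frac14$:
\[
1-F_A(t)\le2^{|A|}e^{-t/2}\le e^{-t/4}\le1-F_B(t)\enspace.
\]
Either way we contradict $F_A(t)<F_B(t)$.
In the second case, \eqref{eq:saddle} gives $t=\psi_A'(0)+O(\sqrt N)=N+O(\sqrt N)$, which is the first claim.

For \eqref{eq:ratio} we use Fourier inversion:
\begin{equation}\label{eq:inversion}
f_{B,1}(t)=\frac1{2\pi\ii}\int_{-\ii\infty}^{\ii\infty}\exp\big(tz-\psi_B(z)-\log(1+z)\big)\dd z\enspace.
\end{equation}
The integrand has modulus at most $(1+c|z|^2)^{-cN}$.
Hence the range $|z|>N^{-2/5}$ contributes $O(\exp(-cN^{1/5}))$.
On the remaining range the modulus is at most $e^{-cN|z|^2}$, and the exponent is
$(t-N)z+\beta'Nz^2/2+O(N^{-1/5})$.
Therefore $\sqrt{2\pi\beta'N}f_{B,1}(t)=e^{-\tau^2/2}+o(1)$.
In the same way $\sqrt{2\pi\beta N}f_{A,1}(t)=e^{-r\tau^2/2}+o(1)$.
Now apply \eqref{eq:tilt} with $\sigma=1$, noting that $D_{UE^n}(1)=D_U(1)$.
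\qed
\end{proof}

\subsection*{Opening and Closing a Word}

Let $\lambda_+$ and $\lambda_-$ be the largest and smallest rates in $E_1,\dots,E_k$, so that $\lambda_+\ge1>\lambda_-$.
The block $O$ consists of $j$ copies of the good pair $(\lambda_+,\lambda_-)$, with $j$ chosen as follows.

Let $V$ range over the prefixes of the $E_i$, including the empty one.
For large $j$ we have $D_{OV}(1)>-\frac12\log r$ for all $V$.
By Lemma~\ref{lem:window}, the block $OE^nV$ is then good except for finitely many pairs $(n,V)$.
Increasing $j$ preserves goodness.
It also removes an exception as soon as $j$ is at least the length of $E^nV$: match each first rate of $E^nV$ with a copy of $\lambda_-$, each second rate with a copy of $\lambda_+$, and the remaining copies with each other.
All the resulting pairs are good.
Thus Proposition~\ref{prop:gadget}(a) holds for some $j$, which we fix.

Write $O=(A_O,B_O)$.
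We obtain $C$ from Lemma~\ref{lem:realise} with $N=h\nu_0$, $\gamma=-\frac12\log r-D_O(1)$, and
\begin{align*}
\Phi&=\tfrac12\log(1+2\beta z)-\log(1+z)-\psi_{A_O}(z),\\
\Phi'&=\tfrac12\log(1+2\beta'z)-\log(1+z)-\psi_{B_O}(z)-Q_0(W(z))+W(z)^{2R}\enspace.
\end{align*}
These data are bounded independently of $\nu_0$, so the lemma applies once $\nu_0$ is a sufficiently large power of $3+2\sqrt2$.

Order the pairs of $C$ so that their contributions to $D_C(1)$ are non-increasing.
As $C'$ runs through the prefixes of $C$, the numbers $D_{OC'}(1)$ form a concave sequence that starts above $-\frac12\log r$ and ends at that value.
All terms but the last are therefore strictly above it, and Lemma~\ref{lem:window} gives Proposition~\ref{prop:gadget}(b).

\subsection*{Testing the Product}

For the complete block $OE^nC$, the main term of \eqref{eq:ratio} touches $1$ at $\tau=0$, so lower-order terms decide the comparison.
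The next lemma completes the proof of Proposition~\ref{prop:gadget}.

\begin{lemma}\label{lem:test}
For large $|n|$, the block $OE^nC$ is good if and only if $\kappa\nu\ne\ell$.
\end{lemma}

\begin{proof}
Let $(A,B)=OE^nC$ and $N=h\nu$, and let $\tau$ be as in Lemma~\ref{lem:window}.
By that lemma we need only consider bounded $\tau$.
Adding up the congruences of the individual blocks gives
\begin{align*}
\psi_A(z)+\log(1+z)&\equiv N\omega_\beta(z)+\tfrac12\log(1+2\beta z),\\
\psi_B(z)+\log(1+z)&\equiv N\omega_{\beta'}(z)+\tfrac12\log(1+2\beta'z)-Q(W(z)),
\end{align*}
where $Q(X)=(\kappa/h)q_1X^p-\ell q_2X^{p+2}-X^{2R}$.
Both sides of each congruence are affine in $n$, with coefficients analytic near $0$, so they differ by $O(N|z|^{J+1})$.
Put
\[
u_1=\frac\kappa h N^{-p/2},\qquad u_2=\ell N^{-p/2-1},\qquad P(x)=u_1q_1x^p+u_2q_2x^{p+2}\enspace.
\]
Then $u_1,u_2=O(N^{1-p/2})$ and
\begin{equation}\label{eq:difference}
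u_1-u_2=(\kappa\nu-\ell)\,N^{-p/2-1}\enspace.
\end{equation}
Since $4$ divides $p-1$ and $R$ is odd, we have $Q(\ii x/\sqrt N)=\ii P(x)+x^{2R}N^{-R}$.

\emph{The two densities.}
Restrict \eqref{eq:inversion} to $|z|\le N^{-2/5}$, and replace $\psi_B(z)+\log(1+z)$ by the right side of its congruence.
The replacement changes the integrand by $O(N|z|^{J+1}e^{-cN|z|^2})$, so the total error is $O(N^{-R-3/2})$.
Now substitute $X=W(z)$, for which
\[
z=\frac X{\sqrt{\beta'}}+\frac{X^2}2,\qquad \frac{\mathrm dz}{\sqrt{1+2\beta'z}}=\frac{\mathrm dX}{\sqrt{\beta'}}\enspace.
\]
We obtain
\[
f_{B,1}(t)=\frac1{2\pi\ii\sqrt{\beta'}}\int\exp\Big(\frac{tX^2}2+\frac{(t-N)X}{\sqrt{\beta'}}+Q(X)\Big)\dd X+O(N^{-R-3/2})\enspace,
\]
along a curve with endpoints $\pm\ii\sqrt{\beta'}N^{-2/5}+O(N^{-4/5})$.
The integrand is entire, and it is $O(\exp(-cN^{1/5}))$ within distance $O(N^{-4/5})$ of the endpoints.
We may therefore integrate along $X=\ii x/\sqrt N$ with $x$ real and $|x|\le\sqrt{\beta'}N^{1/10}$.
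With $\varrho=(t-N)/(2N)$, the exponent becomes
\[
-x^2/2-\varrho x^2+\ii\big(\tau x+P(x)\big)+x^{2R}N^{-R}\enspace.
\]
On this range, $\exp(x^{2R}N^{-R})=1+x^{2R}N^{-R}+O(x^{4R}N^{-2R})$.
After making this expansion we can extend the integral to the whole line at negligible cost, since $\varrho\to0$.
Hence
\[
\sqrt{2\pi\beta'N}\,f_{B,1}(t)=\E\Big[e^{-\varrho G^2}\cos\big(\tau G+P(G)\big)\big(1+G^{2R}N^{-R}\big)\Big]+O(N^{-R-1})\enspace.
\]
The same computation with $\beta$ in place of $\beta'$ and without $Q$ gives
\[
\sqrt{2\pi\beta N}\,f_{A,1}(t)=\E\Big[e^{-\varrho G^2}\cos\big(\sqrt r\,\tau G\big)\Big]+O(N^{-R-1})\enspace.
\]

\emph{Their difference.}
We have $L_A(1)/L_B(1)=r^{-1/2}=\sqrt{\beta/\beta'}$.
So by \eqref{eq:tilt}, the sign of $F_A(t)-F_B(t)$ is that of
\[
\Gamma=\sqrt{2\pi\beta N}\,f_{A,1}(t)-\sqrt{2\pi\beta'N}\,f_{B,1}(t)\enspace.
\]
Let $\delta=|\tau|+N^{1-p/2}$.
Expanding the cosines and using $|\varrho|\le|\tau|$, we get
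\begin{equation}\label{eq:main}
\Gamma=\tfrac12H-N^{-R}\big(\E G^{2R}+O(\delta)\big)+O(\delta^3+N^{-R-1})\enspace,
\end{equation}
where $H=\E(\tau G+P(G))^2-r\tau^2$.
The variable $G-G^*$ has second moment $r$ and is orthogonal to $G^*$ and $P(G)$.
It follows that
\begin{equation}\label{eq:square}
H=\E\big(q_1(\tau+u_1)G^p+q_2(\tau+u_2)G^{p+2}\big)^2\enspace.
\end{equation}
We also record that $N^{3(1-p/2)}\le N^{-R-1}$, by the choice of $p$ and $R$.

\emph{Suppose that $\kappa\nu=\ell$.}
Then $u_1=u_2$ by \eqref{eq:difference}, and we choose $t$ such that $\tau=-u_1$.
Now $H=0$ and $\delta^3=O(N^{-R-1})$, so $\Gamma=-N^{-R}(\E G^{2R}+o(1))<0$.
The block is not good.

\emph{Suppose that $\kappa\nu\ne\ell$.}
We use Liouville's argument.
The element $\kappa\nu-\ell$ of $\Z[\alpha]$ has a non-zero integer norm, and its images under the $d$ embeddings of $\Q(\alpha)$ are $O(N^2)$.
Hence $|\kappa\nu-\ell|\ge cN^{-2(d-1)}$, and \eqref{eq:difference} gives
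\[
Y:=(\tau+u_1)^2+(\tau+u_2)^2\ge\tfrac12(u_1-u_2)^2\ge cN^{2-R}\enspace.
\]
Assume that $F_A(t)<F_B(t)$ along a sequence of such $n$, and times $t$, with $|n|\to\infty$.
By \eqref{eq:ratio} we have $\tau\to0$, and so $Y\to0$.
Since $q_1q_2\neq0$, equation \eqref{eq:square} gives $H\ge cY$.
Since $|\tau|\le\sqrt Y+|u_1|$, we have $\delta^3=O(Y^{3/2}+N^{-R-1})$.
Then \eqref{eq:main} yields
$\Gamma\ge cY-O(Y^{3/2}+N^{-R})$, which is eventually positive.
This is a contradiction.
\qed
\end{proof}

\begin{remark}\label{rem:loop}
Consider the two one-label chains that read $O$ and then repeat $E_1=(A,B)$ forever.
By Proposition~\ref{prop:gadget}(a), the first is faster than the second.
Yet the loop $E_1$ is not good.
Indeed, $L_A(1)=\int_0^\infty e^{-t}F_A(t)\dd t$, so $F_A\ge F_B$ and $D_{E_1}(1)=0$ would force $F_A=F_B$, whereas $D_{E_1}(2)>0$.
Thus the loop criterion of~\cite[Proposition~2]{PFBLM18}, while sufficient, is not necessary.
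\end{remark}

\section{Comparison Away from the Critical Speed}\label{sec:critical}

For $c>0$, write $s\ft_cs'$ if $\P(s,w,ct)\ge\P(s',w,t)$ for all $w$ and $t$.
This says that $s$ is faster than $s'$ once its clock is accelerated by the factor $c$.

Call $s$ and $s'$ \emph{trace-equivalent} if $\pi(s,w)=\pi(s',w)$ for all $w$.
This is necessary for $s\ft_cs'$: let $t\to\infty$, and recall that the probabilities of the words of each length sum to $1$.
It is decided by comparing the output distributions at all jointly reachable pairs of states.
We may therefore assume it.

\begin{theorem}\label{thm:critical}
Given trace-equivalent states $s,s'$ of an unambiguous chain with algebraic rates, one can compute a real algebraic number $c_0>0$, the \emph{critical speed}, such that:
\begin{itemize}
\item if $c<c_0$, then $s\ft_cs'$ fails;
\item given an algebraic $c>c_0$, one can compute $l_0$ such that $\P(s,w,ct)\ge\P(s',w,t)$ for all $t$ and all words $w$ with $|w|\ge l_0$.
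\end{itemize}
\end{theorem}

Write $A\sqsubseteq B$ if $\E e^{\theta T_A}\le\E e^{\theta T_B}$ for all $\theta>0$, infinite values being allowed, and $\E e^{\theta T_A}\ge\E e^{\theta T_B}$ for all $\theta<0$.
Every good block satisfies $A\sqsubseteq B$.
The idea that large deviations give an approximate converse is that of Aubrun and Nechita~\cite{AN09}.
We need a version that is uniform and effective, and that allows infinite transforms.

\begin{lemma}\label{lem:converse}
Given rationals $0<a\le b$ and $\gamma>1$, one can compute $l_0$ such that every block $(A,B)$ of length $l\ge l_0$, with rates in $[a,b]$ and $A\sqsubseteq B$, satisfies $F_A(\gamma^3t)\ge F_B(t)$ for all $t$.
\end{lemma}

\begin{proof}
Let $\mu_A=\E T_A$.
For $u>0$, let $\theta<\min A$ solve $\sum_{\lambda\in A}1/(\lambda-\theta)=u$, and put $I_A(u)=\theta u-\log\E e^{\theta T_A}$.
Then $I_A'(u)=\theta$, which has the sign of $u-\mu_A$.
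The density of $T_A$ at $u$ is $e^{-I_A(u)}$ times the density at $u$ of the sum with rates $\lambda-\theta$.
That sum has mean $u$ and variance at most $u^2$.
So by \eqref{eq:logconcave}, the density of $T_A$ at $u$ is at least $e^{-I_A(u)}/(8u)$.

Let $\theta_1=a(1-1/\gamma)$ and $\delta=\theta_1/(b+\theta_1)$.
If $|\theta|<\theta_1$, then $\mu_A/\gamma<u<\gamma\mu_A$.
For $u$ outside this interval we therefore have
\[
|uI_A'(u)|=\sum_{\lambda\in A}\frac{|\theta|}{\lambda-\theta}\ge\delta l\enspace.
\]
So $I_A$ changes by at least $\delta l\log\gamma$ across any interval $[u,\gamma u]$ disjoint from $(\mu_A/\gamma,\gamma\mu_A)$.
The same statements hold for $B$.
Take $l$ so large that $\gamma^{\delta l}\log\gamma\ge8$.

If $0<t\le\mu_A/\gamma^2$, we integrate the density bound over $[\gamma t,\gamma^2t]$ and get
\[
F_A(\gamma^2t)\ge\tfrac18\log\gamma\cdot e^{-I_A(\gamma t)}\ge e^{-I_A(t)}\ge F_B(t)\enspace.
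\]
The last step is Markov's inequality together with $A\sqsubseteq B$.
If $t\ge\mu_B/\gamma$, then similarly
\[
1-F_B(t)\ge\tfrac18\log\gamma\cdot e^{-I_B(\gamma^2t)}\ge e^{-I_B(\gamma^3t)}\ge1-F_A(\gamma^3t)\enspace.
\]
In the remaining case,
$F_A(\gamma^3t)\ge F_A(\gamma\mu_A)\ge\frac12\ge F_B(\mu_B/\gamma)\ge F_B(t)$
for all $l$ beyond a computable bound.
This is Chebyshev's inequality, since for both sums the ratio of standard deviation to mean is at most $b/(a\sqrt l)$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:critical}]
Each non-empty word $w$ of positive probability determines a block $(A_w,B_w)$.
Write $cA$ for the list $A$ with all rates multiplied by $c$.
Then $s\ft_cs'$ says that all the blocks $(cA_w,B_w)$ are good.
Let
\[
c_0=\inf\{c>0\mid cA_w\sqsubseteq B_w\text{ for all }w\}\enspace.
\]
This set is upward closed.
If the rates lie in $[a,b]$, it contains $b/a$ and is bounded below by $a/b$.
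The first claim is immediate.
For the second, choose rationals $c'>c_0$ and $\gamma>1$ with $\gamma^3c'\le c$, and apply Lemma~\ref{lem:converse} to the blocks $(c'A_w,B_w)$.

It remains to compute $c_0$.
Up to order, $(A_w,B_w)$ is determined by the vector counting the departures from each pair of states in the joint run on $w$.
These vectors form the Parikh image of a regular language.
After splitting by support, we can write it as a finite union of linear sets, in each of which all vectors have the same support.

Fix one of these linear sets, and view its base $(A_0,B_0)$ and its periods as blocks.
Consider the inequality that $cA_w\sqsubseteq B_w$ requires at a given $\theta\ne0$.
It is automatic if $\theta\ge\min B_0$, and false if $c\min A_0\le\theta<\min B_0$.
Otherwise all transforms are finite, and the logarithm of their ratio is affine in the multiplicities of the periods.
The inequality then holds on the whole linear set if and only if it holds for the base and for each period.
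These are finitely many inequalities between rational functions of $c$ and $\theta$, so quantifier elimination computes $c_0$.
\qed
\end{proof}

\begin{corollary}\label{cor:algorithms}
Let $s,s'$ be trace-equivalent states of an unambiguous chain.
\begin{itemize}
\item For rational rates, $s\ft_cs'$ is decidable for all rational $c\ne c_0$. In particular, $s\ft s'$ is decidable whenever $c_0\neq1$.
\item For algebraic rates, the least $c$ with $s\ft_cs'$ can be approximated to any given precision.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:critical}, for $c>c_0$ it suffices to check that finitely many functions $\varphi_w(t)=F_{A_w}(ct)-F_{B_w}(t)$ are non-negative.
For rational data, after rescaling time, each $\varphi_w$ is a polynomial in $t$ and $e^{-t}$ with rational coefficients.
Non-negativity of such a function on a half-line is decidable~\cite{AMW08}.

For the second claim, the set of $c$ with $s\ft_cs'$ is a closed half-line $[c_*,\infty)$ with $c_*\ge c_0$.
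For rational $c<c_*$, a violating word and time can be found by search.
For rational $c>c_*$, each of the finitely many $\varphi_w$ is strictly positive on $(0,\infty)$, and this can be certified.
Indeed, $\varphi_w$ is an exponential polynomial with real algebraic data.
Its first non-zero Taylor term at $0$ and its dominant term at infinity determine its sign outside a computable compact subinterval of $(0,\infty)$, and on that interval strict positivity can be verified numerically.
Running both searches in parallel over all rational $c$ approximates $c_*$ from both sides.
\qed
\end{proof}

\section{Conclusion and Open Problems}

We have shown that comparing speed is undecidable even when the untimed behaviour is trivial, every word has one run, and all delays are exponential with rates from a fixed finite set of algebraic numbers.
The obstacle is the quantification over words: in our instances, the comparison for any single word is settled by integer arithmetic through Proposition~\ref{prop:gadget}.
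We have also shown that for unambiguous chains this obstacle arises only at one computable speed, so that the optimal acceleration can still be approximated.

The main question left open is whether the problem is decidable for rational rates when $c_0=1$.
Our reduction uses irrational numbers in an essential way, since the coefficients $\nu_i$ generate a number field of large degree and Lemma~\ref{lem:realise} solves polynomial equations for the rates.
We also do not know whether the problem is decidable for unambiguous chains with one label, or what the complexity of approximating $c_*$ is.

\end{document}
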